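\documentclass[draftclsnofoot,peerreview,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage{hyperref,cite,babel}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\Cin}{\mathbf{C}_\mathrm{in}}
\newcommand{\Cout}{\mathbf{C}_\mathrm{out}}

\begin{document}

\title{Known Interference Removes the Infinite-Slope Benefit\\
of Message Cooperation in the Gaussian MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian multiple access channel, a cooperation facilitator that sends the encoders a small total rate $\delta$ can raise sum-capacity by order $\sqrt\delta$. This work studies the two-user channel with additive i.i.d.\ Gaussian interference of variance $Q$, known non-causally to both encoders but not to the decoder. Such interference costs nothing when the encoders are isolated or when they confer. We show that if the facilitator's outputs depend only on the messages, then any $Q>0$ removes the infinite slope. The gain is at most $K\max\{1,\sigma^2/Q\}\delta$, where $\sigma^2$ is the sum of the transmit powers and the noise variance, and $K$ is an absolute constant. For fixed powers, noise variance, positive facilitator input capacities, and positive split of $\delta$ between the encoders, the gain at small $\delta$ has order $\min\{\sqrt\delta,\delta(1+1/Q)\}$, uniformly in $Q$. If the facilitator's inputs may also depend on the state, the order is $\sqrt\delta$ for every $Q$. Costa's dirty paper theorem therefore fails under message cooperation, even though both encoders know the interference perfectly.
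\end{abstract}

\section{Introduction}\label{sec:intro}

A small amount of cooperation can be worth far more than it costs. Noorzad, Effros, and Langberg \cite{kUser} demonstrate this with a ``cooperation facilitator'' (CF), a node that hears from both encoders of a multiple access channel (MAC) and returns a short reply to each. The replies steer the encoders towards slightly correlated codewords. A correlation coefficient $\rho$ costs a rate of order $\rho^2$, and in the Gaussian MAC it earns a beamforming gain of order $\rho$. Sum-capacity thus has infinite slope in the cooperation rate. Related work on the CF includes a continuity theorem for finite alphabets \cite{Negligible} and a second-order analysis \cite{EveryBit}.

In \cite{State}, the same authors ask whether this benefit survives in channels with state. They distinguish \emph{message cooperation}, where the CF hears only about the messages, from \emph{message and state cooperation}, where it also hears about the state. They give sufficient conditions for infinite slope in both cases, and verify infinite slope for a Gaussian MAC with fading. Throughout \cite{State}, the decoder knows the state. That work leaves aside the case of an uninformed decoder, and it contains no converse that separates the two kinds of cooperation.

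The basic model with an uninformed decoder is Costa's dirty paper channel \cite{Costa}, in which additive Gaussian interference is known non-causally to the encoder. Costa shows that such interference does not reduce capacity. The same holds for the Gaussian MAC when both encoders know the interference \cite{GP,Kim}. Bross, Lapidoth, and Wigger \cite{BLW} extend this to the conferencing encoders of Willems \cite{Willems}, and find that it does not matter whether the conference takes place before or after the encoders learn the state. Losses are known when the encoders see different parts of the interference \cite{Philosof}. These results suggest that a CF should work just as well on dirty paper as on clean paper.

In this work, we show that it does not. Under message cooperation, interference of \emph{any} positive variance $Q$ makes the slope finite, however large the CF input capacities are (Theorem \ref{thm:outer}). We determine the order of the gain jointly in $Q$ and the cooperation rate, for small cooperation rates and with the other parameters fixed (Theorem \ref{thm:order}). The slope is of order $1+1/Q$. Under message and state cooperation, the square-root gain persists for every $Q$. The ratio between the two gains is therefore unbounded, even though neither encoder has anything to learn about the state. The same converse shows that interference known to both relays can reduce the capacity of the Gaussian multiple access diamond channel (Section \ref{sec:example}).

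The usual converse for dirty paper problems reveals the state to the decoder. That argument yields the clean capacity, so it cannot prove these results. We instead prove a structural property of every efficient dirty paper code. Suppose that one message is encoded against many independent state sequences. Faint observations of the resulting codewords are then almost useless for predicting the codeword for a fresh state. On the other hand, a CF that correlates the codewords cheaply, without knowing the state, makes such prediction possible.

The main tool is a joint convexity property of relative entropy when different blocks of a random vector receive different amounts of Gaussian noise (Lemma \ref{lem:convex}). It is related to Costa's concavity of entropy power \cite{CostaEPI} and its multivariate version by Payar\'o and Palomar \cite{PP}, which implies one special case. We have not found the general statement in the literature. Our use of an auxiliary noisy observation to measure dependence follows Ozarow \cite{Ozarow}, Hekstra and Willems \cite{HW}, and Kang, Liu, and Chong \cite{KLC}.

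\section{Model}\label{sec:model}
\subsection{Preliminaries}

Logarithms are natural and rates are in nats. We write $[x]=\{1,\dots,\lfloor x\rfloor\}$, $|\cdot|$ for the Euclidean norm, and $\h$ for differential entropy. Over $n$ channel uses, the output is
\begin{equation}\label{eq:channel}
 Y=X_1+X_2+S+Z\in\R^n,
\end{equation}
where $S\sim\N(0,QI)$ and $Z\sim\N(0,NI)$ are independent of each other and of the messages. Both encoders know all of $S$ before they transmit. The decoder observes only $Y$. Encoder $i$ has power $P_i$, and $P_1,P_2,N,Q$ are positive. Define
\begin{equation*}
 \sigma^2\coloneqq P_1+P_2+N,\qquad C_0\coloneqq\frac12\log\frac{\sigma^2}{N}.
\end{equation*}
Without cooperation, the capacity region is that of the clean Gaussian MAC \cite{GP,Kim}. It consists of the pairs with $R_i\le\frac12\log(1+P_i/N)$ and $R_1+R_2\le C_0$.

\subsection{Message Cooperation}

We use the non-causal model of \cite{State}, with the state removed from the decoder. The CF has input capacities $\Cin=(C_\mathrm{in}^1,C_\mathrm{in}^2)$ and output capacities $\Cout=(C_\mathrm{out}^1,C_\mathrm{out}^2)$. The messages $W_i\in[e^{nR_i}]$ are independent and uniform. Encoder $i$ sends $\varphi_\mathrm{in}^i(W_i)\in[e^{nC_\mathrm{in}^i}]$ to the CF. From these two inputs, the CF computes a reply $M_i\in[e^{nC_\mathrm{out}^i}]$ for each encoder. Encoder $i$ then transmits
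\begin{equation*}
 X_i=f_i(W_i,M_i,S).
\end{equation*}
We require $\E|X_i|^2\le nP_i$ for every message pair. A rate pair is achievable if the average probability of error can be made to vanish as $n\to\infty$. The capacity region is denoted by $\mathscr{C}_m(\Cin,\Cout)$ and the sum-capacity by $C_m(\Cin,\Cout)$.

\subsection{Message and State Cooperation}

In this scenario, the input of encoder $i$ to the CF is $\varphi_\mathrm{in}^i(W_i,S)\in[e^{nC_\mathrm{in}^i}]$. All other definitions are unchanged. We denote the sum-capacity by $C_s(\Cin,\Cout)$. Clearly $C_s\ge C_m$, and both equal $C_0$ when $\Cout=\mathbf 0$.

\section{Coding Strategy}\label{sec:coding}

In this section, fix $P_1,P_2,N$ and $(\Cin,\mathbf v)\in\R^2_{>0}\times\R^2_{>0}$, and let $\Cout=h\mathbf v$. The constants below may depend on these fixed parameters, but not on $Q$.

Our first strategy forwards part of $W_1$ to encoder 2. During a fraction $\mu$ of the time, both encoders send this part using scaled copies of one dirty paper code. By \cite{Costa}, they achieve rate
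\begin{equation*}
 C^*\coloneqq\frac12\log\Big(1+\frac{(\sqrt{P_1}+\sqrt{P_2})^2}{N}\Big)>C_0.
\end{equation*}
For the remaining time they do not cooperate. Taking $\mu=hv_2/C^*$, which is feasible for small $h$, proves the next lemma.

\begin{lem}\label{lem:forward}
There exist $c,h_0>0$ such that $C_m(\Cin,h\mathbf v)\ge C_0+ch$ for all $Q>0$ and $0<h\le h_0$.
\end{lem}

Our second strategy splits time into blocks of length $m$, where $m$ is of order $1/h$. In each block, encoder 1 prepares two candidate inputs and encoder 2 prepares one. The CF uses a single bit to select the candidate that is better aligned with the input of encoder 2, as in \cite{EveryBit}. This gains order $\sqrt m$ nats per block. Lattice precoding against the state \cite{ESZ} loses only $O(\log m)$ nats per block, but it makes the candidates depend on $S$. Under message cooperation, we omit the precoding and treat $S$ as noise. The details appear in Subsection \ref{subsec:select}.

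\begin{lem}\label{lem:select}
There exist $c,h_0>0$ such that for $0<h\le h_0$,
\begin{align*}
 C_s(\Cin,h\mathbf v)&\ge C_0+c\sqrt h &&\text{for all }Q>0,\\
 C_m(\Cin,h\mathbf v)&\ge C_0+c\sqrt h-Q/(2N) &&\text{for }0<Q\le1.
\end{align*}
\end{lem}

\section{Main Result}\label{sec:main}

Our main result says that under message cooperation, the entire capacity region grows at most linearly in the CF output capacities. Define
\begin{equation*}
 K_Q\coloneqq 2^{33}\max\{1,\sigma^2/Q\}.
\end{equation*}
We make no attempt to optimize the numerical constant.

\begin{thm}\label{thm:outer}
For all positive $P_1,P_2,N,Q$ and all $\Cin,\Cout\in\R^2_{\ge0}$, every $(R_1,R_2)\in\mathscr{C}_m(\Cin,\Cout)$ satisfies
\begin{align*}
 R_1&\le\tfrac12\log(1+P_1/N)+C_\mathrm{out}^2\\
 R_2&\le\tfrac12\log(1+P_2/N)+C_\mathrm{out}^1\\
 R_1+R_2&\le C_0+K_Q\,(C_\mathrm{out}^1+C_\mathrm{out}^2).
\end{align*}
\end{thm}

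The dependence on $Q$ has the correct order, as the next theorem shows.

\begin{thm}\label{thm:order}
Fix positive $P_1,P_2,N$ and $(\Cin,\mathbf v)\in\R^2_{>0}\times\R^2_{>0}$. There exist $c_1,c_2,h_0>0$ such that for all $Q>0$ and $0<h\le h_0$,
\begin{equation*}
 c_1\le\frac{C_m(\Cin,h\mathbf v)-C_0}{\min\{\sqrt h,\;h(1+1/Q)\}}\le c_2
 \qquad\text{and}\qquad
 c_1\le\frac{C_s(\Cin,h\mathbf v)-C_0}{\sqrt h}\le c_2.
\end{equation*}
\end{thm}

A decoder that knows $S$ can subtract it and obtain the square-root gain of \cite{kUser}. Thus for every $Q>0$ and all sufficiently small $h>0$, state information at both encoders is strictly less useful under message cooperation than state information at the decoder.

Theorem \ref{thm:outer} follows from an inequality that holds at every blocklength and makes no reference to the CF.

\begin{thm}\label{thm:oneshot}
Let $(U_1,U_2)$ take finitely many values and be independent of $(S,Z)$. In (\ref{eq:channel}), let $X_i=f_i(U_i,S)$, where $f_i$ is measurable and $\E|X_i|^2\le nP_i$ for $i\in\{1,2\}$. Then
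\begin{equation*}
 I(U_1,U_2;Y)\le nC_0+K_Q\,I(U_1;U_2).
\end{equation*}
\end{thm}

The proof appears in Subsection \ref{subsec:oneshot}. Intuitively, the output of an efficient dirty paper code sits at a threshold. Adding the right amount of Gaussian noise to $Y$ produces a vector that behaves like $S$, and so says almost nothing about the message. If we add slightly less noise, then the information that appears is proportional to the power of the predictable part of the codeword. Convexity in the noise levels limits how quickly this information can appear, and hence limits that power.

\section{Example: The Diamond Channel with Informed Relays}\label{sec:example}

In the multiple access diamond channel \cite{KLC}, a source reaches two relays through separate noiseless links, and the relays reach the destination through a MAC. Let the MAC be (\ref{eq:channel}) with $P_1=P_2$. The relays know $S$ non-causally, while the source and the destination do not know it. Let each link have capacity $(C_0+x)/2$.

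\begin{prop}\label{prop:diamond}
Without interference, the capacity of this network is $C_0+x-O(x^2)$ as $x\to0^+$. With interference of variance $Q>0$, the capacity is at most
\begin{equation*}
 C_0+\frac{K_Q}{K_Q+1}\,x
\end{equation*}
for every $x>0$. In particular, for each $Q>0$, the interference strictly reduces capacity for all sufficiently small $x>0$.
\end{prop}

The proof appears in Subsection \ref{subsec:diamond}.

\section{Proofs}\label{sec:proofs}

Throughout, $G$ and $G_l$ denote fresh standard Gaussian vectors of the appropriate dimension. For a random vector $\xi$ and a random variable $\Omega$, define
\begin{equation*}
 \D(\xi|\Omega)\coloneqq\E\,D\big(P_{\xi|\Omega}\,\big\|\,\N(0,I)\big).
\end{equation*}
We write $\D(\xi)$ when there is no conditioning. We use without comment the chain rules
\begin{equation*}
 \D(\xi,\xi'|\Omega)=\D(\xi|\Omega)+\D(\xi'|\xi,\Omega),\qquad
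 \D(\xi|\Omega,\Omega')=\D(\xi|\Omega)+I(\xi;\Omega'|\Omega).
\end{equation*}
For $\lambda\in(0,1)$, let $\Pi_\lambda(\cdot|u)$ be the kernel $\N(\sqrt\lambda\,u,(1-\lambda)I)$. It preserves $\N(0,I)$, and $\Pi_\lambda\Pi_{\lambda'}=\Pi_{\lambda\lambda'}$. We need three standard facts.

\emph{Contraction.} The Gaussian logarithmic Sobolev inequality gives \cite{BGL}
\begin{equation}\label{eq:contract}
 \D\big(\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,G\,\big|\,\Omega\big)\le\lambda\,\D(\xi|\Omega).
\end{equation}

\emph{Talagrand's inequality} \cite{Talagrand}. Any law $\nu$ can be coupled with $\N(u,tI)$ at mean square distance at most $2tD(\nu\|\N(u,tI))$. In particular, the mean $\bar\nu$ of $\nu$ satisfies $|\bar\nu-u|^2\le2tD(\nu\|\N(u,tI))$. Since $|\bar\nu-w|^2\le2|\bar\nu-u|^2+2|u-w|^2$, it follows that
\begin{equation}\label{eq:shift}
 D\big(\nu\|\N(w,tI)\big)\le2D\big(\nu\|\N(u,tI)\big)+|u-w|^2/t.
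\end{equation}

\emph{The I-MMSE relation} \cite{GSV}. Let $F$ be square integrable and $T_r=\sqrt rF+G$. Then
\begin{equation}\label{eq:immse}
 \D(T_r|\Omega)=\frac r2\E|F|^2-I(F;T_r|\Omega)=\frac12\int_0^r\E\big|\E[F|\Omega,T_s]\big|^2ds,
\end{equation}
and the integrand is nondecreasing in $s$.

\subsection{A Convexity Lemma}

\begin{lem}\label{lem:convex}
Let $\xi_1,\dots,\xi_L$ be square integrable random vectors with an arbitrary joint distribution, and fix $\chi_1,\dots,\chi_L\in\{0,1\}$. For $\lambda_l>0$ with $\chi_l\lambda_l<1$, let
\begin{equation*}
 \xi_l'\coloneqq\sqrt{\lambda_l}\,\xi_l+\sqrt{1-\chi_l\lambda_l}\,G_l.
\end{equation*}
Then $\D(\xi_1',\dots,\xi_L')$ is a jointly convex function of the variables $y_l\coloneqq\log\lambda_l-\chi_l\lambda_l$.
\end{lem}

Averaging shows that the lemma also holds conditionally on any $\Omega$ such that the noises are independent of $(\xi_1,\dots,\xi_L,\Omega)$. The case where every $\chi_l$ is zero follows from \cite{PP}.

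\begin{proof}
First assume that $(\xi_1,\dots,\xi_L)$ takes finitely many values. Write $\lambda_l=e^{-2t_l}$ and $\partial_l=\partial/\partial t_l$. Let $p$ be the density of $(\xi'_1,\dots,\xi'_L)$, let $\gamma$ be the standard Gaussian density, and set $f=\log(p/\gamma)$. Define $s_l=\chi_l\lambda_l/(1-\chi_l\lambda_l)$. The function
\begin{equation*}
 f(x)+\frac12\sum_l s_l|x_l|^2
\end{equation*}
is the logarithm of a finite sum of exponentials of affine functions. Hence it is convex, and its derivatives are bounded. Together with the Gaussian tails of $p$, this justifies the calculations below.

Let $\nabla_l$ and $\mathrm{div}_l$ act on block $l$. Each Gaussian component of $p$ solves the Ornstein--Uhlenbeck equation in that block, so
\begin{equation*}
 p\,\partial_lf=\partial_lp=\mathrm{div}_l(p\nabla_lf).
\end{equation*}
Write $\D=\int pf$, and take expectations under $p$. Integration by parts gives
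\begin{equation*}
 \partial_l\D=-\mathcal J_l,\qquad\text{where }\mathcal J_l\coloneqq\E|\nabla_lf|^2.
\end{equation*}
Differentiating again and integrating each term by parts gives
\begin{align*}
 \partial_k\partial_l\D
 &=-\int\mathrm{div}_k(p\nabla_kf)\,|\nabla_lf|^2-2\E\langle\nabla_lf,\nabla_l\partial_kf\rangle\\
 &=2\E\langle\nabla_kf,(\nabla_k\nabla_lf)\nabla_lf\rangle+2\E[\partial_kf\,\partial_lf].
\end{align*}
For $w\in\R^L$, let $g$ be the vector field with blocks $w_l\nabla_lf$. By the convexity noted above,
\begin{equation}\label{eq:hess}
 \sum_{k,l}w_kw_l\,\partial_k\partial_l\D
 =2\E\langle g,(\nabla^2f)g\rangle+2\E\Big(\sum_lw_l\partial_lf\Big)^2
 \ge-2\sum_lw_l^2s_l\mathcal J_l.
\end{equation}
As a function of $t_l$, the variable $y_l$ satisfies $y_l'=-2(1-\chi_l\lambda_l)\neq0$ and $y_l''/y_l'=2s_l$. Therefore,
\begin{equation*}
 \partial_k\partial_l\D=y_k'y_l'\frac{\partial^2\D}{\partial y_k\partial y_l}-2s_l\mathcal J_l\,\mathbf 1\{k=l\}.
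\end{equation*}
So (\ref{eq:hess}) says that the Hessian in $y$ is positive semidefinite.

In general, approximate $(\xi_1,\dots,\xi_L)$ in mean square by vectors with finitely many values. After nondegenerate Gaussian smoothing, differential entropy is continuous under mean square convergence \cite{PW}. Hence $\D$ is a pointwise limit of convex functions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oneshot}}\label{subsec:oneshot}

Rescale so that $\sigma^2=1$, and write $U=(U_1,U_2)$. We show that if $Q\le2^{-9}$, then for all square integrable inputs, whether or not they meet the power constraints,
\begin{equation}\label{eq:goal}
 I(U;Y)\le nC_0+\frac12\Big(\E|X_1|^2+\E|X_2|^2-n(P_1+P_2)\Big)+\frac{2^{24}}Q\,I(U_1;U_2).
\end{equation}
This proves the theorem for $Q\le2^{-9}$. For larger $Q$, write $S=S'+S''$, where the terms are independent and Gaussian, and $S'\sim\N(0,2^{-9}I)$. Then $I(U;Y)\le I(U;Y|S'')$. Applying (\ref{eq:goal}) for each value of $S''$ and averaging proves the theorem in this case as well. From now on, $Q\le2^{-9}$.

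\textbf{Encoders as random vectors.}
The functions $f_i(u_i,\cdot)$, for $i\in\{1,2\}$ and $u_i$ in the support of $U_i$, span a finite-dimensional subspace of $L^2(P_S;\R^n)$. Identify this subspace isometrically with $\R^d$, and define the $\R^d$-valued random vectors
\begin{equation*}
 F_i\coloneqq f_i(U_i,\cdot),\qquad F\coloneqq F_1+F_2.
\end{equation*}
Then $\E\langle F_i,F_k\rangle=\E\langle X_i,X_k\rangle$. Let $T_r=\sqrt rF+G$. One may think of $T_r$ as a faint observation of the codewords for all states at once. For any $\Omega$, define the \emph{predictable power}
\begin{equation*}
 a(\Omega)\coloneqq\E\big|\E[F|\Omega]\big|^2.
\end{equation*}

\textbf{The loss of a code.}
Define
\begin{equation*}
 A\coloneqq Y-S,\qquad \widehat Y\coloneqq\frac{Y}{\sqrt{1+Q}},\qquad
 \widehat S\coloneqq\frac{S}{\sqrt Q},\qquad q\coloneqq\frac{Q}{1+Q}.
\end{equation*}
Consider the \emph{reference law} of $(U,S,Y)$. Under it, $\widehat S$ and $A$ are independent standard Gaussian vectors, and $U$ is drawn from $P_{U|Y}$. Equivalently, $\widehat Y$ is standard Gaussian, $U$ is drawn from $P_{U|Y}$, and $\widehat S$ is drawn from $\Pi_q(\cdot|\widehat Y)$. Let $\ell$ be the divergence of the true law from the reference law. The two descriptions give
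\begin{equation}\label{eq:loss}
 \ell=\D(A|S)+I(U;S|Y)
 =\D(\widehat Y)+\E\,D\big(P_{\widehat S|U,\widehat Y}\,\big\|\,\Pi_q(\cdot|\widehat Y)\big).
\end{equation}
Since $U$ is independent of $S$, we have $I(U;S|Y)=I(U;Y|S)-I(U;Y)$. In addition, $\h(A|S)=I(U;Y|S)+\h(Z)$ and $\E|A|^2=\E|F|^2+nN$. Substituting these in the first expression for $\ell$ yields
\begin{equation*}
 I(U;Y)=nC_0+\frac12\Big(\E|F|^2-n(P_1+P_2)\Big)-\ell.
\end{equation*}
Thus (\ref{eq:goal}) is equivalent to
\begin{equation*}
 \E\langle F_1,F_2\rangle\le\ell+\frac{2^{24}}Q\,I(U_1;U_2),
\end{equation*}
which is immediate from the next two lemmas.

\begin{lem}\label{lem:balance}
For every $r>0$, $\E\langle F_1,F_2\rangle\le\frac2rI(U_1;U_2)+\frac14a(T_r)$.
\end{lem}

\begin{lem}\label{lem:predict}
For $r=2^{-23}Q$, $a(T_r)\le4\ell$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Let $T_r^i=\sqrt rF_i+G_i$. We have
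\begin{align}
 I(U;T_r)&\le I(U_1;T_r|U_2)+I(U_2;T_r|U_1)+I(U_1;U_2)\notag\\
 &\le I(U_1;T_r^1)+I(U_2;T_r^2)+I(U_1;U_2).\label{eq:balance}
\end{align}
By the first equality in (\ref{eq:immse}), this reads
\begin{equation*}
 r\,\E\langle F_1,F_2\rangle\le I(U_1;U_2)+\D(T_r)-\D(T_r^1)-\D(T_r^2).
\end{equation*}
The vector $(T_r^1+T_r^2)/\sqrt2$ has the law of $T_{r/2}$. By data processing,
\begin{equation*}
 \D(T_{r/2})\le\D(T_r^1,T_r^2)\le\D(T_r^1)+\D(T_r^2)+I(U_1;U_2).
\end{equation*}
Hence $r\,\E\langle F_1,F_2\rangle\le2I(U_1;U_2)+\D(T_r)-\D(T_{r/2})$. By (\ref{eq:immse}), the last difference is at most $\frac r4a(T_r)$.
\end{proof}

The rest of this subsection proves Lemma \ref{lem:predict}.

\textbf{Two kinds of observation.}
Let $b\coloneqq\log(1/q)-1$, so that $b\ge5$. For $x\le b$, define $\lambda(x)\in(0,1)$ by
\begin{equation*}
 \log\lambda(x)-\lambda(x)=\log q-q+x.
\end{equation*}
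This is well defined because $\log\lambda-\lambda$ increases on $(0,1)$ and the right-hand side is less than $-1$. Note that $\lambda(0)=q$, and
\begin{equation}\label{eq:ratio}
 \lambda(x')/\lambda(x)\le e^{-(x-x')}\quad\text{for }x'\le x.
\end{equation}
Our first observation does not include the state. It is
\begin{equation*}
 V(x)\coloneqq\sqrt{\lambda(x)}\,\widehat Y+\sqrt{1-\lambda(x)}\,G.
\end{equation*}
Our second observation is defined for $0<x\le b$, and is always accompanied by $S$. It is
\begin{equation*}
 J(x)\coloneqq\sqrt{\kappa(x)}\,A+\sqrt{1-\kappa(x)}\,G,
 \qquad\text{where }\kappa(x)\coloneqq\frac{\lambda(x)-q}{1-q}.
\end{equation*}
By (\ref{eq:ratio}), $\kappa(x)\ge Q(e^x-1)$. We call $\Omega$ \emph{side information} if it is conditionally independent, given $U$, of $S$, $Z$, and the noises in these observations.

\begin{lem}\label{lem:compare}
The following hold for any side information $\Omega$.

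(a) $\D(V(x))\le\ell$, and $\D(V(x)|\Omega)$ is nondecreasing in $x$.

(b) For $\eta>0$, $\D(V(-\eta)|\Omega)\le\ell/\eta$.

(c) $\D(J(x)|S)\le\kappa(x)\ell$ and $\D(J(x)|S,\Omega)\ge\kappa(x)a(\Omega)/2$.

(d) If $x>0$, $0<\eta\le1$, and $x+\eta\le b$, then
\begin{equation*}
 \D(J(x)|S,\Omega)\le\D(V(x+\eta)|\Omega)+2\ell/\eta.
\end{equation*}
\end{lem}

In parts (b) and (d), extra noise absorbs a small transport error. This is the device behind log-Harnack inequalities and the shifted composition rule of \cite{AC}.

\begin{proof}
Part (a) and the first claim of (c) follow from (\ref{eq:contract}) and (\ref{eq:loss}). For the second claim of (c), note that $S$ is independent of $(U,\Omega)$. So $\E[A|S,\Omega]$ is the function $\E[F|\Omega]$ evaluated at $S$, and
\begin{equation*}
 \D(J(x)|S,\Omega)\ge\frac12\E\big|\E[J(x)|S,\Omega]\big|^2=\frac{\kappa(x)}2a(\Omega).
\end{equation*}

To prove (b), apply Talagrand's inequality conditionally on $(U,\widehat Y)$. By (\ref{eq:loss}), we can couple $V(0)$ with $\widehat S$ so that $\E|V(0)-\widehat S|^2\le2\ell$. Let $\omega=\lambda(-\eta)/q$, which satisfies $\omega/(1-\omega)\le1/\eta$ by (\ref{eq:ratio}). Given $U$, the kernel $\Pi_\omega$ maps the law of $V(0)$ to that of $V(-\eta)$, and maps the law of $\widehat S$ to $\N(0,I)$. By joint convexity of divergence,
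\begin{equation*}
 \D(V(-\eta)|\Omega)\le\D(V(-\eta)|U)\le\frac{\omega\,\E|V(0)-\widehat S|^2}{2(1-\omega)}\le\frac\ell\eta.
\end{equation*}

To prove (d), write $\lambda=\lambda(x+\eta)$, $\lambda'=\lambda(x)$, and $\omega=\lambda'/\lambda$. Again $\omega/(1-\omega)\le1/\eta$. Set $\beta_q=\sqrt q\,\widehat S$ and $\beta_1=\widehat Y$, and join these endpoints by a Brownian bridge $(\beta_t)_{q\le t\le1}$, using fresh randomness. Define
\begin{equation*}
 B\coloneqq\beta_\lambda/\sqrt\lambda,\qquad B'\coloneqq\beta_{\lambda'}/\sqrt{\lambda'}.
\end{equation*}
Under the reference law, $\beta$ is a Brownian motion. Thus $\widehat Y\to B\to B'\to\widehat S$ is a Markov chain with kernels $\Pi_\lambda$, $\Pi_\omega$, and $\Pi_{q/\lambda'}$. The bridge is generated in the same way under both laws. So by the chain rule, the last term in (\ref{eq:loss}) equals $\ell_1+\ell_2+\ell_3$, where
\begin{align*}
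 \ell_1&\coloneqq\E\,D\big(P_{B|U,\widehat Y}\,\big\|\,\Pi_\lambda(\cdot|\widehat Y)\big)\\
 \ell_2&\coloneqq\E\,D\big(P_{B'|U,\widehat Y,B}\,\big\|\,\Pi_\omega(\cdot|B)\big)\\
 \ell_3&\coloneqq\E\,D\big(P_{\widehat S|U,\widehat Y,B,B'}\,\big\|\,\Pi_{q/\lambda'}(\cdot|B')\big).
\end{align*}

Since $\beta_1-\beta_q=\sqrt{1-q}\,A$, we may take $J(x)=(\beta_{\lambda'}-\beta_q)/\sqrt{\lambda'-q}$. Under the reference law, $(\widehat S,J(x))$ is standard Gaussian, and it is in bijection with $(B',\widehat S)$. Under the true law, $\D(\widehat S|\Omega)=0$. Hence
\begin{align}
 \D(J(x)|S,\Omega)&=\D(B'|\Omega)+\E\,D\big(P_{\widehat S|B',\Omega}\,\big\|\,\Pi_{q/\lambda'}(\cdot|B')\big)\notag\\
 &\le\D(B'|\Omega)+\ell_3,\label{eq:d1}
\end{align}
where the inequality follows from convexity of divergence.

By Talagrand's inequality, there is a random vector $V$ whose conditional law given $(U,\widehat Y)$ is $\Pi_\lambda(\cdot|\widehat Y)$, and which satisfies $\E|V-B|^2\le2\ell_1$. Take $V$ to be conditionally independent of $(B',\Omega)$ given $(U,\widehat Y,B)$. Then $(V,\Omega)$ has the law of $(V(x+\eta),\Omega)$. Using data processing, convexity, and (\ref{eq:shift}) in turn, we get
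\begin{align}
 \D(B'|\Omega)&\le\D(V|\Omega)+\E\,D\big(P_{B'|V,\Omega}\,\big\|\,\Pi_\omega(\cdot|V)\big)\notag\\
 &\le\D(V|\Omega)+\E\,D\big(P_{B'|U,\widehat Y,B}\,\big\|\,\Pi_\omega(\cdot|V)\big)\notag\\
 &\le\D(V|\Omega)+2\ell_2+\frac{\omega}{1-\omega}\E|V-B|^2.\label{eq:d2}
\end{align}
Combining (\ref{eq:d1}) and (\ref{eq:d2}) proves (d), since $2\ell_1/\eta+2\ell_2+\ell_3\le2\ell/\eta$.
\end{proof}

\textbf{Many copies of the channel.}
For $k=0,1,2,\dots$, run the channel with the same $U$ but with a fresh state and fresh noises. We mark the variables of copy $k$ with a superscript $(k)$. Any collection of observations of the other copies, together with $T_r$, is side information for copy $k$. Define
\begin{equation*}
 \Omega_0\coloneqq\big(S^{(0)},J^{(0)}(b-4)\big),\qquad
 \Omega_k\coloneqq\big(\Omega_{k-1},V^{(k)}(2^{-k})\big).
\end{equation*}

\begin{lem}\label{lem:copies}
For every $k\ge1$, $\D\big(V^{(k)}(2^{-k})\big|\Omega_{k-1}\big)\le3\cdot2^k\ell$.
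\end{lem}
\begin{proof}
By Lemma \ref{lem:convex}, the function
\begin{equation*}
 \Phi(x_0,\dots,x_k)\coloneqq\D\big(V^{(0)}(x_0),\dots,V^{(k)}(x_k)\big)
\end{equation*}
is convex. Let $z=(-1,-2^{-1},\dots,-2^{-k})$. For $0\le l\le k$, let $z_l$ be $z$ with coordinate $l$ replaced by $b$. To bound $\Phi(z_l)$, apply the chain rule starting with copy $l$. Use Lemma \ref{lem:compare}(a) for that copy and Lemma \ref{lem:compare}(b) for the others. This shows that at each $z_l$, and likewise at $z$,
\begin{equation*}
 \Phi\le\ell+\sum_{j=0}^k2^j\ell=2^{k+1}\ell.
\end{equation*}
The point $x^*=(b-3,2^{-1},\dots,2^{-k})$ equals $z+\sum_lw_l(z_l-z)$, where
\begin{equation*}
 w_0=1-\frac3{b+1},\qquad w_l=\frac{2^{1-l}}{b+2^{-l}}\quad\text{for }l\ge1.
\end{equation*}
Since $\sum_{l\ge1}w_l\le2/b\le3/(b+1)$, this is a convex combination. Hence $\Phi(x^*)\le2^{k+1}\ell$.

Now let $\mathbf V=(V^{(l)}(2^{-l}))_{l=1}^k$, which is independent of $S^{(0)}$. By Lemma \ref{lem:compare}(d) with $\eta=1$,
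\begin{align*}
 \D\big(V^{(k)}(2^{-k})\big|\Omega_{k-1}\big)
 &\le\D(\mathbf V|\Omega_0)
 =\D(\mathbf V)+I\big(J^{(0)}(b-4);\mathbf V\big|S^{(0)}\big)\\
 &\le\D(\mathbf V)+\D\big(J^{(0)}(b-4)\big|S^{(0)},\mathbf V\big)\\
 &\le\D(\mathbf V)+\D\big(V^{(0)}(b-3)\big|\mathbf V\big)+2\ell\\
 &=\Phi(x^*)+2\ell\le3\cdot2^k\ell.\qedhere
\end{align*}
\end{proof}

\textbf{A recursion for the predictable power.}
Define $a_k(r)\coloneqq a(\Omega_k,T_r)$ and $\theta_k(r)\coloneqq\D(T_r|\Omega_k)$. Each $a_k$ is nondecreasing and bounded by $\E|F|^2$. By (\ref{eq:immse}), $\theta_k(r)=\frac12\int_0^ra_k(s)ds$.

\begin{lem}\label{lem:iterate}
We have $a_0(2^{-8}Q)\le2^{15}\ell/Q$.
\end{lem}
\begin{proof}
Fix $k\ge0$, $r>0$, and $\epsilon\in(0,1/2]$. Set
\begin{equation*}
 u=2^{-(k+1)},\qquad\eta=\epsilon u/4,\qquad r^+=2^{\epsilon/(1-\epsilon)}r\le(1+2\epsilon)r.
\end{equation*}
By Lemma \ref{lem:convex} with $(\chi_1,\chi_2)=(0,1)$, the nonnegative function
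\begin{equation*}
 \Psi(r,x)\coloneqq\D\big(T_r,V^{(k+1)}(x)\big|\Omega_k\big)
\end{equation*}
is convex in $(\log r,x)$. By Lemma \ref{lem:compare}(a), it is nondecreasing in $x$. Since $\log r=(1-\epsilon)\log r^++\epsilon\log(r/2)$ and $3\eta\le\epsilon u-(1-\epsilon)\eta$, we get
\begin{equation}\label{eq:threepoint}
 \Psi(r,3\eta)\le\Psi(r^+,-\eta)+\epsilon\,\Psi(r/2,u).
\end{equation}

We bound each of the three terms. By parts (c) and (d) of Lemma \ref{lem:compare}, with $x=2\eta$ and $\kappa(2\eta)\ge2\eta Q$,
\begin{equation*}
 \Psi(r,3\eta)\ge\theta_k(r)+Q\eta\,a_k(r)-2\ell/\eta.
\end{equation*}
By part (b) of the same lemma,
\begin{equation*}
 \Psi(r^+,-\eta)\le\theta_k(r^+)+\ell/\eta\le\theta_k(r)+\epsilon r\,a_k\big((1+2\epsilon)r\big)+\ell/\eta.
\end{equation*}
Applying the chain rule in the opposite order and using Lemma \ref{lem:copies} gives
\begin{equation*}
 \Psi(r/2,u)=\D\big(V^{(k+1)}(u)\big|\Omega_k\big)+\theta_{k+1}(r/2)\le\frac{3\ell}u+\frac r4a_{k+1}(r/2).
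\end{equation*}
Substitute these bounds in (\ref{eq:threepoint}), note that $3\epsilon/u\le1/\eta$, and divide by $Q\eta$. The result is
\begin{equation}\label{eq:recursion}
 a_k(r)\le\frac{4r}{Qu}\,a_k\big((1+2\epsilon)r\big)+\frac r{Qu}\,a_{k+1}(r/2)+\frac{64\,\ell}{Q\epsilon^2u^2}.
\end{equation}

Now define the bounded, nondecreasing function
\begin{equation*}
 \bar a(s)\coloneqq\sup_{k\ge0}\,4^{-(k+1)}a_k\big(2^{-(k+1)}Qs\big).
\end{equation*}
In (\ref{eq:recursion}), set $r=uQs$, multiply by $u^2$, and take the supremum over $k$. For all $s>0$ and $\epsilon\in(0,1/2]$, this gives
\begin{equation*}
 \bar a(s)\le8s\,\bar a\big((1+2\epsilon)s\big)+\frac{64\,\ell}{Q\epsilon^2}.
\end{equation*}
We finish with an iteration familiar from regularity theory \cite{GG}. For $j\ge0$, let $s_j=2^{-6}(1-2^{-j-1})$ and $\epsilon_j=2^{-j-3}$. Then $(1+2\epsilon_j)s_j\le s_{j+1}$ and $8s_j\le1/8$, so
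\begin{equation*}
 \bar a(s_j)\le\frac18\,\bar a(s_{j+1})+2^{12}4^j\frac\ell Q.
\end{equation*}
Since $\bar a$ is bounded, iterating yields $\bar a(2^{-7})\le2^{13}\ell/Q$. The term $k=0$ of the supremum gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:predict}]
Write $(S,J)=\Omega_0$ and $\kappa=\kappa(b-4)$. Since $b\ge5$ and $Qe^b\ge1/e$,
\begin{equation*}
 \kappa\ge Q(e^{b-4}-1)\ge e^{-5}(1-1/e)\ge2^{-9}.
\end{equation*}
Let $r=2^{-23}Q$. By Lemma \ref{lem:compare}(c) and Lemma \ref{lem:iterate},
\begin{align*}
 \frac\kappa2\,a(T_r)&\le\D(J|S,T_r)=\D(J|S)+I(J;T_r|S)\\
 &\le\kappa\ell+\theta_0(r)\le\kappa\ell+\frac r2\cdot\frac{2^{15}\ell}Q
 =\kappa\ell+2^{-9}\ell\le2\kappa\ell.\qedhere
\end{align*}
\end{proof}

This completes the proof of Theorem \ref{thm:oneshot}.

\subsection{Proof of Theorem \ref{thm:outer}}

Consider a sequence of codes with vanishing error probability, and let $U_i=(W_i,M_i)$. Under message cooperation, $(U_1,U_2)$ is a function of $(W_1,W_2)$, and so is independent of $(S,Z)$. Moreover, $H(U_1,U_2)=H(W_1)+H(W_2)$. Thus
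\begin{equation*}
 I(U_1;U_2)\le H(M_1)+H(M_2)\le n(C_\mathrm{out}^1+C_\mathrm{out}^2).
\end{equation*}
Fano's inequality gives $n(R_1+R_2)\le I(U_1,U_2;Y)+o(n)$, so the bound on $R_1+R_2$ follows from Theorem \ref{thm:oneshot}. Next,
\begin{align*}
 nR_1-o(n)&\le I(W_1;Y|W_2,S)\le H(M_2)+I(W_1;Y|W_2,M_2,S)\\
 &\le nC_\mathrm{out}^2+\h(X_1+Z)-\h(Z)\le nC_\mathrm{out}^2+\frac n2\log(1+P_1/N).
\end{align*}
The bound on $R_2$ follows by symmetry.

\subsection{Proof of Lemma \ref{lem:select}}\label{subsec:select}

Zamir and Feder \cite{ZF} show that the optimal lattice quantizer in $\R^m$ has white error, and that its normalized second moment tends to $1/(2\pi e)$ at rate $O(\log m/m)$. So there is a lattice $\Lambda\subset\R^m$ such that a vector $X$ uniform on its Voronoi cell has covariance $I$ and entropy $\frac m2\log(2\pi e)-O(\log m)$. The cell is convex and symmetric. Thus every linear function of $X$ is centered and log-concave, and its $L^1$, $L^2$, and $L^4$ norms agree up to absolute constants \cite{Borell}. Let $\Lambda_i=\sqrt{P_i}\,\Lambda$. Below, $c$ and $c'$ denote positive constants whose values may change from line to line.

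\textbf{Encoding.}
In each block of length $m$, encoder 1 has two input symbols $U_1^0,U_1^1$, and encoder 2 has one input symbol $U_2$. These symbols are independent and uniform on the Voronoi cells of $\Lambda_1$ and $\Lambda_2$, respectively. For constants $\alpha_1,\alpha_2$ chosen below, define
\begin{equation*}
 X_1^k=(U_1^k-\alpha_1S)\bmod\Lambda_1\quad\text{for }k\in\{0,1\},\qquad
 X_2=(U_2-\alpha_2S)\bmod\Lambda_2.
\end{equation*}
For any $\alpha_1,\alpha_2$, these three vectors are uniform on their cells, mutually independent, and independent of $S$. The encoders send the signs of their coordinates to the CF. For each of the three vectors, let $\widehat X$ denote its conditional mean given its signs. The CF computes
\begin{equation*}
 \zeta=\langle\widehat X_1^0-\widehat X_1^1,\widehat X_2\rangle,
\end{equation*}
and sends encoder 1 the bit $j=\mathbf 1\{\zeta<0\}$. The encoders transmit $X_1^j$ and $X_2$.

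\textbf{Power and correlation.}
Replacing $X_2$ by $-X_2$ changes the sign of $\zeta$, and the event $\{\zeta=0\}$ is symmetric in the two candidates. Hence $\E|X_1^j|^2=mP_1$. Conditioning on the signs shows that $\E\langle X_1^j,X_2\rangle=\frac12\E|\zeta|$.

For the unit-power vector $X$, we have $\E\langle\widehat X,\mathrm{sgn}\,X\rangle=\sum_t\E|X_t|\ge cm$. By the Cauchy--Schwarz inequality, the covariance matrix $\Sigma$ of $\widehat X$ has trace at least $cm$. Therefore,
\begin{equation*}
 \E\zeta^2=2P_1P_2\,\mathrm{tr}(\Sigma^2)\ge cmP_1P_2.
\end{equation*}
By Jensen's inequality and the comparison of moments,
\begin{equation*}
 \E\zeta^4\le\E\langle X_1^0-X_1^1,X_2\rangle^4\le c'P_1^2\,\E|X_2|^4\le c'(mP_1P_2)^2.
\end{equation*}
H\"older's inequality gives $\E|\zeta|\ge(\E\zeta^2)^{3/2}/(\E\zeta^4)^{1/2}$. It follows that
\begin{equation*}
 \rho\coloneqq\frac{\E\langle X_1^j,X_2\rangle}{m\sqrt{P_1P_2}}\ge\frac c{\sqrt m}.
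\end{equation*}

\textbf{Rate.}
Write $X_1=X_1^j$, $U_1=U_1^j$, $A=X_1+X_2+Z$, and $\sigma_\rho^2=\sigma^2+2\rho\sqrt{P_1P_2}$. The law of $(X_1,X_2,Z)$ does not depend on $(\alpha_1,\alpha_2)$, so we may choose $\alpha_i=\E\langle X_i,A\rangle/\E|A|^2$. Let $E_i=X_i-\alpha_iA$. The $2\times2$ matrix with entries $\frac1m\E\langle E_i,E_k\rangle$ has determinant $P_1P_2(1-\rho^2)N/\sigma_\rho^2$. Since $U_i=(\alpha_iY+E_i)\bmod\Lambda_i$,
\begin{equation*}
 \h(U_1,U_2|Y)\le\h(E_1,E_2)\le\frac m2\log\frac{(2\pi e)^2P_1P_2N}{\sigma_\rho^2}.
\end{equation*}
The density of $(U_1,U_2)$ is at most twice the uniform density. So
\begin{equation*}
 \h(U_1,U_2)\ge\frac m2\log\big((2\pi e)^2P_1P_2\big)-O(\log m).
\end{equation*}
For all sufficiently large $m$, we conclude that
\begin{equation}\label{eq:blockrate}
 \frac1mI(U_1^0,U_1^1,U_2;Y)\ge\frac{I(U_1,U_2;Y)-\log2}m
 \ge\frac12\log\frac{\sigma_\rho^2}N-O\Big(\frac{\log m}m\Big)\ge C_0+\frac c{\sqrt m}.
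\end{equation}

The blocks form a memoryless MAC with independent inputs $(U_1^0,U_1^1)$ and $U_2$. Random coding over the blocks therefore achieves the sum-rate in (\ref{eq:blockrate}). To enforce the power constraints, reduce the powers by an arbitrarily small amount, and let an encoder send zero if its complete codeword would exceed its constraint. By the law of large numbers, this happens with vanishing probability.

Use this strategy for a fixed fraction $\mu\in(0,1)$ of the time, where $2\mu\log2\le\min_iC_\mathrm{in}^i$, and use no cooperation otherwise. The choice $m=\lceil\mu\log2/(hv_1)\rceil$ meets the CF output constraint, and gives a gain of at least $c\sqrt h$ for small $h$. None of the constants depends on $Q$. This proves the first claim.

For the second claim, regard $S+Z$ as noise of variance $N+Q$, and apply the same strategy with no state to precode against. The candidates then depend only on the messages, so this is message cooperation. The constants in (\ref{eq:blockrate}) can be chosen uniformly over noise variances in $[N,N+1]$. Finally,
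\begin{equation*}
 \frac12\log\Big(1+\frac{P_1+P_2}{N+Q}\Big)\ge C_0-\frac Q{2N}.
\end{equation*}

\subsection{Proof of Theorem \ref{thm:order}}

\textbf{Upper bounds.}
Since $C_m\le C_s$, in view of Theorem \ref{thm:outer} it suffices to show that $C_s\le C_0+O(\sqrt h)$ uniformly in $Q$. We apply the argument of \cite{Ozarow,KLC} conditionally on $S$. Let $\delta=h(v_1+v_2)$ and $\bar R=\frac1nI(X_1,X_2;Y|S)$. Fano's inequality gives $R_1+R_2\le\bar R+o(1)$. In addition,
\begin{equation*}
 I(X_1;X_2|S)\le I(W_1,M_1;W_2,M_2|S)\le H(M_1)+H(M_2)\le n\delta.
\end{equation*}
For $0<r\le1/N$, let $T=\sqrt r(X_1+X_2)+G$. The conditional entropy power inequality gives the first inequality below. The argument in (\ref{eq:balance}), applied given $S$, gives the second:
\begin{equation*}
 1+rN(e^{2\bar R}-1)\le\exp\Big(\frac2nI(X_1,X_2;T|S)\Big)\le e^{2\delta}(1+rP_1)(1+rP_2).
\end{equation*}
For small $\delta$, take $r=\sqrt\delta$. Then $N(e^{2\bar R}-1)\le P_1+P_2+O(\sqrt\delta)$, as desired.

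\textbf{Lower bounds.}
The bound on $C_s$ is part of Lemma \ref{lem:select}. For $C_m$, let $c$ and $h_0$ be as in that lemma, and define
\begin{equation*}
 Q_1\coloneqq\min\{1,cN\sqrt{h_0}\},\qquad h^*\coloneqq\Big(\frac Q{cN}\Big)^2.
\end{equation*}
Suppose $Q\le Q_1$, so that $h^*\le h_0$. For $h^*\le h\le h_0$, Lemma \ref{lem:select} gives a gain of at least $\frac c2\sqrt h$. For $h<h^*$, use the code for $h^*$ during a fraction $h/h^*$ of the time. This gives a gain of at least
\begin{equation*}
 \frac h{h^*}\cdot\frac c2\sqrt{h^*}=\frac{c^2N}2\cdot\frac hQ.
\end{equation*}
Since $1+1/Q\le2/Q$, the claimed bound holds in both ranges. If $Q>Q_1$, then $1+1/Q\le1+1/Q_1$, and the bound follows from Lemma \ref{lem:forward} after decreasing $h_0$ if necessary.

\subsection{Proof of Proposition \ref{prop:diamond}}\label{subsec:diamond}

Let $P=P_1=P_2$. Without interference, \cite[Corollary 2]{KLC} shows that for each $\rho\in[0,1)$, the minimum of the following three rates is achievable:
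\begin{equation*}
 \frac{C_0+x}2+\frac12\log\Big(1+\frac{(1-\rho^2)P}N\Big),\qquad
 C_0+x+\frac12\log(1-\rho^2),\qquad
 \frac12\log\frac{\sigma^2+2\rho P}N.
\end{equation*}
Choose $\rho=O(x)$ so that the third rate equals $C_0+x$. The second is then $C_0+x-O(x^2)$. The first exceeds $C_0+x$ for small $x$, since $\log(1+P/N)>C_0$. The cut-set bound $C_0+x$ completes the first claim.

With interference, let $U_i$ be the index sent to relay $i$, and let $\delta=\frac1nI(U_1;U_2)$. Fano's inequality gives $nR\le I(U_1,U_2;Y)+o(n)$. Bounding this mutual information by $H(U_1,U_2)$ and by Theorem \ref{thm:oneshot} yields
\begin{equation*}
 R\le C_0+\min\{x-\delta,\;K_Q\delta\}+o(1)\le C_0+\frac{K_Q}{K_Q+1}\,x+o(1).
\end{equation*}

\section{Conclusion}

In the two-user Gaussian MAC, cancelling known interference conflicts with creating cheap correlation between the codewords. When the CF acts on the messages alone, Gaussian interference of any positive variance $Q$, known to both encoders but not to the decoder, reduces the gain at small cooperation rates from square-root to linear. The slope has order $1+1/Q$. Allowing the CF inputs to depend on the state restores the square-root gain. Our bounds determine these gains only up to constant factors. In particular, we do not know whether, in the limit of strong interference, message cooperation through a CF can do better than conferencing.

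\end{document}
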